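# THE STRONGEST SECOND-ORDER NECESSARY OPTIMALITY CONDITION FOR $C^2$ PROBLEMS WITH A SEMIALGEBRAIC CONVEX CONSTRAINT SET IS SEMIALGEBRAIC

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimizing $f(x)$ subject to $G(x)\in C$, where $f$ and $G$ are twice continuously differentiable and $C$ is closed, convex and semialgebraic. No constraint qualification is imposed. For each dimension and each such $C$, we prove that the second-order Taylor data that can occur at a local minimizer form a semialgebraic set. Thus the strongest necessary condition on these data that is valid for all $C^2$ problems is a finite Boolean combination of polynomial inequalities. So is the weakest constraint qualification on the Taylor data of $G$ that guarantees a given semialgebraic optimality condition. The proof rests on a homotopy lifting theorem for zero-free perturbations of quadratic mappings. It shows that the inequalities exist, but does not list them.

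**Key words:** *optimality conditions, degenerate problems, constraint qualifications, quadratic mappings, semialgebraic sets*

**Mathematics Subject Classification:** *90C30, 90C46, 14P10, 58C25*

## 1 Introduction

We prove that there is a best possible second-order necessary condition of finite algebraic form for the problem

$$\min f(x)\quad\text{subject to}\quad G(x)\in C, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ are $C^2$ near the reference point and $C$ is a nonempty closed convex semialgebraic set. Nonlinear, second-order cone and semidefinite programs have this form.

Second-order conditions are usually derived under a constraint qualification (CQ), such as that of Robinson [7]. He and Sun [13], aiming at degenerate problems, replaced it with a second-order Abadie CQ; see also Kawasaki [14]. Avakov's 2-regularity conditions [5] and Arutyunov's index conditions [2] give information at still more degenerate points, and were extended to set constraints in [3, 4]. These results raise the question of where the improvements end.

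Put the reference point at $0$ and assume $f(0)=0$. The *jet* of the problem is

$$\big(G(0),\,Df(0),\,DG(0),\,D^2f(0),\,D^2G(0)\big),\qquad G(0)\in C.$$

Call a jet *admissible* if some $C^2$ problem with this jet has a local minimizer at $0$. A condition on jets is necessary for optimality exactly when it holds at all admissible jets. Admissibility is therefore the strongest such condition. Its definition quantifies over an infinite-dimensional space of remainders, so the Tarski–Seidenberg theorem does not apply to it.

Our main result, Theorem 3.3, states that for fixed $n$ and $C$ the admissible jets nevertheless form a semialgebraic set. Questions of this type go back to Arnold, who showed that the analogous assertion fails for Lyapunov stability [1]. To our knowledge, it has not been proved before for constrained minimization without a CQ. The theorem concerns the class $C^2$, and we make no claim for smoother classes. The proof divides the jets into finitely many cells on which admissibility is constant. It does not decide which cells are admissible.

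Section 2 treats the abstract problem of removing the zeros of a quadratic mapping by a $C^2$-small perturbation. Section 3 reduces admissibility to that problem, and closes with an example and a consequence for constraint qualifications.

## 2 Removing the Zeros of Quadratic Mappings

For perturbations that are small in the uniform norm, removing zeros is a topological extension problem; see Franek and Krčál [11]. That reduction gives no control of derivatives. Fefferman and Luli [10] obtained finite criteria for $C^m$ solvability of linear equations with semialgebraic coefficients, but our requirement that a mapping have no zero is not even convex. We shall show instead that zero-free perturbations can be transported from one quadratic mapping to another.

We use freely the Tarski–Seidenberg theorem, semialgebraic choice, curve selection and cylindrical decomposition into smooth cells [6]. All partitions of sets below are finite and semialgebraic. Two further facts are needed. The first combines Hardt's theorem ([12], [6, Theorem 9.3.2]) with triangulation, and the second follows from cylindrical decomposition.

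**(F1)** Let $\{Y_\tau\}_{\tau\in T}$ be a semialgebraic family of compact sets, with a partition of its total space. Then $T$ has a partition with the following property. Over each member $T'$ there are a finite simplicial complex $Y$ and a homeomorphism $(\tau,z)\mapsto(\tau,h_\tau(z))$ from $T'\times Y$ onto the total space over $T'$. For each open simplex $\Delta$, it maps $T'\times\Delta$ into one member of the given partition.

**(F2)** Let $T\subset\mathbb R^p$ be open and semialgebraic, and let $T\times(0,1)$ be partitioned. There are finitely many disjoint open cells $T'$ with dense union in $T$, and continuous functions $\sigma_0>0$ on them, such that each band $\{\tau\in T',\ 0<\sigma<\sigma_0(\tau)\}$ lies in one member of the partition.

We also use Dugundji's theorem [9]: a continuous map from a closed subset of a metric space into a Banach space has a continuous extension.

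Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$ and let $I=[0,1]$. For $F\in C^2(\mathbb B,\mathbb R^r)$, let $\|F\|$ be the maximum of $|F|$, $|DF|$ and $|D^2F|$ on $\mathbb B$. Zero dimensions are allowed.

A *family* over a semialgebraic set $T$ consists of:

- polynomial maps $P_\tau:\mathbb R^k\to\mathbb R^r$ of degree at most two, with coefficients continuous and semialgebraic in $\tau\in T$;
- a continuous semialgebraic function $w:T\times\mathbb B\to\mathbb R$ with $w\le0$ on $T\times\partial\mathbb B$.

Put

$$Z:=\{(\tau,x):w(\tau,x)>0,\ P_\tau(x)=0\},$$

$$E_\varepsilon(\tau):=\{F:\|F-P_\tau\|<\varepsilon,\ \ F(x)\ne0\text{ whenever }w(\tau,x)\ge\varepsilon\}.$$

These sets increase with $\varepsilon$. Compactness gives two properties.

**(E1)** The set $\{(\tau,F):F\in E_\varepsilon(\tau)\}$ is open.

**(E2)** If $K\subset T$ is compact, then $E_\varepsilon(\tau)\subset E_{2\varepsilon}(\tau')$ for all $\tau,\tau'\in K$ with $|\tau-\tau'|$ below a bound depending only on $K$ and $\varepsilon$.

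An *$\varepsilon$-lift* of a continuous map $\varphi:B\to T$ is a continuous map $F:B\to C^2(\mathbb B,\mathbb R^r)$ with $F(b)\in E_\varepsilon(\varphi(b))$ for all $b$.

The family has the *lifting property* over $T'\subset T$ if, for each compact $K\subset T'$ and each $\varepsilon>0$, there is $\delta\in(0,\varepsilon]$ such that the following holds. For every compact metric space $B$ and every continuous $\varphi:B\times I\to K$, each $\delta$-lift of $\varphi(\cdot,0)$ extends to an $\varepsilon$-lift of $\varphi$. We then call $\delta$ *valid for* $\varepsilon$. This notion is a variant of the approximate fibrations of Coram and Duvall [8].

A family is *tame* if it has the lifting property over each member of a partition of $T$. When $T\subset\mathbb R^p$ is open, it is *generically tame* if it has the lifting property over each of finitely many disjoint open semialgebraic sets with dense union.

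**Lemma 2.1.** *(a) If $\delta$ is valid for $\varepsilon$ over $K$, $\varphi:B\times I\to K$ is continuous and $A\subset B$ is closed, then every $\delta$-lift of $\varphi$ on $(B\times\{0\})\cup(A\times I)$ extends to an $\varepsilon$-lift on $B\times I$.*

*(b) In verifying the lifting property, one may first deform the given $\delta$-lift through $\varepsilon$-lifts of $\varphi(\cdot,0)$.*

*Proof.* (a) Extend the lift to a continuous map $F'$ on $B\times I$. By (E1), $F'$ is a $\delta$-lift on $A'\times I$ for some open $A'\supset A$. Choose a continuous $a:B\to I$ that equals $1$ on $A$ and $0$ outside $A'$. Starting from $F'(b,a(b))$, take an $\varepsilon$-lift $F''$ of $(b,s)\mapsto\varphi(b,\min\{1,a(b)+s\})$. Use $F'(b,s)$ for $s\le a(b)$ and $F''(b,s-a(b))$ otherwise.

(b) Perform the preliminary deformation on a short interval $[0,s_0]$, and rescale the subsequent lift to $[s_0,1]$. By (E2) and the uniform continuity of $\varphi$, this is a $2\varepsilon$-lift when $s_0$ is small. □

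The next lemma lifts one stratum at a time, a device familiar from controlled topology; compare [16].

**Lemma 2.2.** *Consider a tame family and its partition. Let $K$ be a compact metric space, $Y$ a finite simplicial complex, and $\Xi:K\times Y\to T$ a continuous map. Assume that $\Xi(K\times\Delta)$ lies in one member of the partition for each open simplex $\Delta$. Then for each $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ such that the conclusion of Lemma 2.1(a) holds for all homotopies*

$$(b,s)\mapsto\Xi(\varphi(b,s),z(b))$$

*with $\varphi:B\times I\to K$ and $z:B\to Y$ continuous.*

*Proof.* We show by induction on subcomplexes $Y'$ that for every $\varepsilon$ there are $\delta$ and a closed neighborhood $V$ of $Y'$ for which the assertion holds whenever $z(B)\subset V$. This is clear for $Y'=\emptyset$.

Let $\Delta$ be an open simplex whose proper faces lie in $Y'$, and take $(\delta,V)$ for $(Y',\varepsilon)$. Choose a nonempty compact convex $\Delta_0\subset\Delta$ containing $\Delta\setminus\operatorname{int}V$, and let $p$ be the nearest-point projection onto $\Delta_0$. Let $\delta'$ be valid for $\delta/2$ over $\Xi(K\times\Delta_0)$. By (E2), there is a closed neighborhood $V'$ of $\Delta_0$ such that, for $\tau\in K$ and $z\in V'$,

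$$E_{\delta'/2}(\Xi(\tau,z))\subset E_{\delta'}(\Xi(\tau,pz)),\qquad E_{\delta/2}(\Xi(\tau,pz))\subset E_{\delta}(\Xi(\tau,z)).$$

Suppose $z(B)\subset V\cup V'$. By these inclusions and Lemma 2.1(a), a given $\delta'/2$-lift extends to a $\delta$-lift over $z^{-1}(V')\times I$. The induction hypothesis then extends it to an $\varepsilon$-lift over $z^{-1}(V)\times I$, keeping all values already chosen. Since $V\cup V'$ is a neighborhood of $Y'\cup\Delta$, the induction is complete. □

Two kinds of families serve as local models. In both, the maps $P_\tau$ are homogeneous quadratic. A *ball family* has $w=1-|x|$, and a *shell family* has $w=\min\{|x|-\frac14,\,1-|x|\}$. An $\varepsilon$-lift in a ball family is also one in the corresponding shell family.

Let $T$ be open. A set $Z_1\subset Z$ is a *regular piece of type $d$* if the following holds after reordering the coordinates of $x$. First, $Z_1$ is a graph $\{(\tau,y,g(\tau,y))\}$ over an open semialgebraic set $U\subset T\times\mathbb R^j$. Second, there are invertible matrices $A(\tau,y)$ and $M(\tau,y)$ such that, with

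$$\Theta_\tau(y,u,v):=\big(y,\ g(\tau,y)+A(\tau,y)(u,v)\big),\qquad u\in\mathbb R^{k-j-d},\ v\in\mathbb R^d,$$

we have

$$M(\tau,y)P_\tau(\Theta_\tau(y,u,v))=\big(u+Q_1(u,v),\ Q_2(u,v)\big). \tag{2.1}$$

Here $g,A,M$ are smooth and semialgebraic on $U$. The maps $Q_1,Q_2$ are homogeneous quadratic, with coefficients depending on $(\tau,y)$.

**Lemma 2.3.** *Let $T\subset\mathbb R^p$ be open, and assume $\dim\ker DP_\tau(x)\le e$ on $Z$. After a closed nowhere dense semialgebraic set is deleted from $T$, the set $Z$ is a disjoint union of regular pieces $Z_1,\dots,Z_\nu$ of type at most $e$, with every $Z_1\cup\dots\cup Z_i$ closed in $Z$.*

*Proof.* We decompose every closed semialgebraic $Z'\subset Z$ in this way, by induction on its dimension. Take a smooth cylindrical decomposition of $Z'$ with the variables $\tau$ first. Delete from $T$ the closures of the base cells of dimension less than $p$. Each remaining cell is a graph of the required form.

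On a cell of top dimension, choose semialgebraic $A,M$ that bring the derivative of $P_\tau$ in the coordinates other than $y$ to the form $(u,v)\mapsto(u,0)$. This gives (2.1), and $d\le e$ because the $v$-directions lie in $\ker DP_\tau$. Outside a set of smaller dimension, the rank is locally constant and $A,M$ are smooth.

Let $Z''$ be the closure in $Z'$ of these exceptional sets, the cells of smaller dimension and the frontiers of all cells. Then $\dim Z''<\dim Z'$. The components of $Z'\setminus Z''$ are regular pieces that are open in $Z'$. List them after the pieces of $Z''$. □

Lifts obtained from Lemma 2.2 depend only continuously on the variable $y$ along a piece. They can be smoothed, but their derivatives in $y$ may then be large. The following rescaling suppresses those derivatives.

Fix a smooth concave function $\kappa$ with $\kappa(t)=\min\{t,0\}$ for $|t|\ge\frac14$. For $\ell\ge0$ and $0<|v|\le1$, put

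$$t=\log(2|v|),\qquad\theta=\exp\big(\kappa(t)-\kappa(t+\ell)\big).$$

Then $\theta\le1$ and $|v|/\theta$ is nondecreasing in $|v|$. There are three zones:

- in the *outer zone* $t\ge\frac14$, we have $\theta=1$;
- in the *inner zone* $t\le-\ell-\frac14$, to which we add $v=0$, we have $\theta=e^{-\ell}$ and $|v|/\theta<\frac12$;
- in the remaining *middle zone*, $\frac13\le|v|/\theta\le\frac23$.

For a map $R(y,\mu,v)$ that is independent of $\mu\in\mathbb R$ when $\mu\ge\frac34$, define

$$(S_\ell R)(y,v):=\theta^2R\big(y,-t/\ell,\,v/\theta\big).$$

If $R$ does not depend on $\mu$ at all, we also allow $\ell=0$, and $S_0R=R$. Such an $R$ is fixed by every $S_\ell$ if it is homogeneous quadratic in $v$. Write $|R|_2$ for the supremum of all derivatives of order at most two in $(y,v)$.

**Lemma 2.4.** *There is $c\ge1$, depending only on the dimensions, with the following properties.*

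*(a) If $R$ is $C^2$ and independent of $\mu$, then $|S_\ell R|_2\le c|R|_2$ for all $\ell\ge0$.*

*(b) Let $(y,\mu)\mapsto R(y,\mu,\cdot)$ be smooth with values in $C^2(\mathbb B)$, with bounded derivatives of order at most two. Assume that it vanishes for $\mu\le\frac14$ and is independent of $\mu$ for $\mu\ge\frac34$. Then*

$$|S_\ell R|_2\le c\sup_{y,\mu}\|R(y,\mu,\cdot)\|+o(1)\quad\text{as }\ell\to\infty,$$

*where $o(1)$ depends only on the bounds for those derivatives.*

*Proof.* The first two derivatives of $\log\theta$ in $t$ are bounded independently of $\ell$. Hence in the middle zone, for $i=1,2$,

$$D_v^i(\theta^2)=O(\theta^{2-i}),\qquad D_v^i(v/\theta)=O(\theta^{-i}),\qquad D_v^i(t/\ell)=O(\theta^{-i}/\ell).$$

In the other zones $\theta$ is constant and $R$ does not vary with $\mu$. For $i+j\le2$, the chain rule gives

$$|D_v^iD_y^jS_\ell R|\le c\,\theta^{2-i}\max_{i'\le i}|D_v^{i'}D_y^jR|+O(1/\ell),$$

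with $R$ evaluated at $(y,-t/\ell,v/\theta)$. The last term is absent in case (a), which is therefore proved. In case (b), the estimate is the desired one when $j=0$. When $j\ge1$ we have $2-i\ge1$, and $\theta=O(e^{-\ell/4})$ wherever $-t/\ell\ge\frac14$. So these derivatives tend to zero. □

Given a nonempty regular piece $Z_1$, define the *outer family* over $T\times(0,1)^2$ by the same maps $P_\tau$ and the function

$$w'(\tau,\sigma,\rho,x):=\min\big\{w(\tau,x)-\sigma,\ \operatorname{dist}((\tau,x),Z_1)-\rho\big\}.$$

**Proposition 2.5.** *Let $T$ be open, and let $Z_1\neq\emptyset$ be a regular piece of type $d$ that is closed in $Z$. Assume that the outer family is generically tame and that all ball and shell families in $\mathbb R^d$ are tame. Then the given family is generically tame.*

*Proof.* *Step 1: the parameter cells.* The maps $q_{\tau,y}(v):=Q_2(0,v)$ define a ball family and a shell family over $U$. Take a partition of $U$ that serves for both. Let

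$$Y_{\tau,\sigma}:=\{y:(\tau,y)\in U,\ w(\tau,y,g(\tau,y))\ge\sigma\}.$$

The set $Z_1$ is closed in $\{w>0\}$. Hence, for $\sigma>0$ and $\tau$ in a compact set, the pairs $(\tau,y)$ with $y\in Y_{\tau,\sigma}$ form a compact subset of $U$.

Apply (F1) to the sets $Y_{\tau,\sigma}$ and the partition induced from $U$, and apply (F2) twice. We obtain open cells $T'$ with dense union and continuous positive functions $\sigma_0,\rho_0$ such that:

- a trivialization $h_{\tau,\sigma}:Y\to Y_{\tau,\sigma}$ as in (F1) exists over $\{\tau\in T',\ \sigma<\sigma_0(\tau)\}$;
- the outer family has the lifting property over $\{\tau\in T',\ \sigma<\sigma_0(\tau),\ \rho<\rho_0(\tau,\sigma)\}$.

We prove the lifting property over $T'$. Fix a compact $K\subset T'$ and $\varepsilon>0$. Fix a positive $\sigma<\min\{\varepsilon/4,\min_K\sigma_0\}$. All estimates below are uniform in $\tau\in K$ and $y\in Y_{\tau,\sigma}$.

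*Step 2: elimination of $u$.* For small $\lambda_0\in(0,1)$, the boxes

$$N_\tau:=\{\Theta_\tau(y,u,v):y\in Y_{\tau,\sigma},\ |u|\le\lambda_0,\ |v|\le\lambda_0\}$$

lie in the open unit ball, and on them $w$ differs from its value at $\Theta_\tau(y,0,0)$ by at most $\sigma/2$. In particular, $w\ge\sigma/2$ on $N_\tau$.

Take $\lambda_0$ small, and then $\|F-P_\tau\|$ small. By (2.1) and the contraction principle, the first block of $M(F\circ\Theta_\tau)$ vanishes in the box exactly on a graph $u=u_F(y,v)$, with $|u_F|\le\lambda_0/2$. For $0<\lambda\le\lambda_0$ and $|v|\le1$, let $F^\lambda(y,v)$ be $\lambda^{-2}$ times the second block at $(y,u_F(y,\lambda v),\lambda v)$.

By the implicit function theorem, $F^\lambda$ is $C^2$, and its derivatives of order at most two are jointly continuous in $(\tau,F,y,v)$. Since $u_{P_\tau}=O(|v|^2)$ and $P_\tau$ is smooth,

$$|P_\tau^\lambda-q|_2=O(\lambda),\qquad |F^\lambda-P_\tau^\lambda|_2\to0\ \text{ as }\|F-P_\tau\|\to0\text{ with $\lambda$ fixed}. \tag{2.2}$$

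Choose a smooth $\zeta(\tau,y)$ with compact support in $\{(\tau,y)\in U:w(\tau,y,g(\tau,y))>\sigma\}$ that equals $1$ for $\tau\in K$ and $y\in Y_{\tau,2\sigma}$. Choose a smooth $\chi(u)$ with support in $\{|u|<\lambda_0\}$ that equals $1$ for $|u|\le\lambda_0/2$. For a $C^2$ map $R(y,v)$ vanishing when $|v|\ge\frac23$, put

$$(\mathcal ER)(\Theta_\tau(y,u,v)):=\zeta(\tau,y)\chi(u)\,M^{-1}\big(0,\lambda^2R(y,v/\lambda)\big),$$

and extend it by zero outside $N_\tau$. Then $\|\mathcal ER\|\le c_1|R|_2$, with $c_1$ independent of $\lambda$.

*Step 3: the constants.* Choose $\varepsilon_2\le\frac1{12}$ with $5cc_1\varepsilon_2<\varepsilon/2$. Apply Lemma 2.2 with $\Xi(\tau,z)=(\tau,h_{\tau,\sigma}(z))$. It gives $\varepsilon_1\le\varepsilon_2$ valid for $\varepsilon_2$ in the shell family, and then $\eta\le\varepsilon_1$ valid for $\varepsilon_1$ in the ball family. Fix $\lambda$ with $|P_\tau^\lambda-q|_2<\eta/2$.

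Consider the pairs $(\tau,x)$, $\tau\in K$, such that

$$\text{either }x\in N_\tau\text{ and }|v|\ge\lambda/4,\qquad\text{or }x\notin N_\tau\text{ and }w(\tau,x)\ge\varepsilon. \tag{2.3}$$

Their closure is compact, lies in $\{w>0\}$ and misses $Z_1$. Choose a positive $\rho<\min_K\rho_0(\cdot,\sigma/4)$ such that their distance from $Z_1$ is at least $2\rho$.

By (2.2), there is $\varepsilon'\le\min\{\sigma/4,\rho\}$ such that $\|F-P_\tau\|<\varepsilon'$ implies that $F^\lambda$ is defined and $|F^\lambda-q|_2<\eta$. Finally, let $\delta$ be valid for $\varepsilon'$ in the outer family over $K\times\{(\sigma/4,\rho)\}$.

*Step 4: lifting in the fibers.* Let $\varphi:B\times I\to K$ and a $\delta$-lift of $\varphi(\cdot,0)$ be given. Since $w'\le w$, this lift extends to an $\varepsilon'$-lift $F(b,s)$ in the outer family. These maps have no zeros in the region (2.3), and $F(b,0)$ has no zero in the box. Thus $F(b,s)^\lambda(y,\cdot)$ is an $\eta$-lift in the shell family, and at $s=0$ it is an $\eta$-lift in the ball family.

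Use $h_{\tau,\sigma}$ to regard $(b,y)$ as a point of $B\times Y$. Lemma 2.2 gives an $\varepsilon_1$-lift $J_1$ in the ball family that equals $F^\lambda$ at $s=0$. Apply the lemma again, in the shell family, to the pair $(B\times Y\times I,\ B\times Y\times\{0,1\})$. We obtain $\varepsilon_2$-lifts $J_\mu$, continuous in $\mu\in I$, that join $J_0=F^\lambda$ to $J_1$ and equal $F^\lambda$ at $s=0$.

Put $R=J_\mu-F^\lambda$. Extend $R$ continuously to all $y\in\mathbb R^j$, keeping it zero for $s=0$ and for $\mu=0$. Reparametrize $\mu$ so that $R$ vanishes for $\mu\le\frac13$ and is constant for $\mu\ge\frac23$. Then mollify $R$ in $(y,\mu)$, and write again $J=F^\lambda+R$. If the mollifier has small support, (E1) and compactness show that:

- $J$ is an $\varepsilon_2$-lift in the shell family for every $\mu$, and an $\varepsilon_1$-lift in the ball family for $\mu\ge\frac34$;
- $R$ vanishes at $s=0$ and satisfies the hypotheses of Lemma 2.4(b), uniformly in $(b,s)$.

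*Step 5: the lift.* Define

$$\widehat F:=F+\mathcal E(S_\ell J-F^\lambda). \tag{2.4}$$

The argument of $\mathcal E$ vanishes in the outer zone. Since $S_\ell q=q$, Lemma 2.4 gives, for large $\ell$,

$$|S_\ell J-F^\lambda|_2\le(c+1)\eta+2c\varepsilon_2+o(1)\le5c\varepsilon_2.$$

Fix such an $\ell$. Then $\widehat F$ is continuous in $(b,s)$ and $\|\widehat F-P_{\varphi(b,s)}\|<\varepsilon$.

The map $S_\ell J$ has no zero. In the outer zone it equals $F^\lambda$. In the middle zone it takes positive multiples of values of shell lifts on $\frac13\le|v|\le\frac23$. In the inner zone it takes positive multiples of values of a ball lift on $|v|\le\frac12$.

Now let $w(\tau,x)\ge\varepsilon$, where $\tau=\varphi(b,s)$. If $x\notin N_\tau$, or if $x\in N_\tau$ and $|v|\ge\lambda$, then $\widehat F(x)=F(x)\ne0$ by (2.3). Otherwise $\zeta=1$ at $x$. Formula (2.4) leaves the first block unchanged, so a zero would have to lie on the graph of $u_F$. There $\chi=1$ and the second block equals $\lambda^2(S_\ell J)(y,v/\lambda)\ne0$. Hence $\widehat F$ is an $\varepsilon$-lift of $\varphi$.

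At $s=0$ we have $J=F^\lambda$, which has no zero. Letting the index of $S$ in (2.4) run from $0$ to $\ell$ deforms $F(\cdot,0)$ to $\widehat F(\cdot,0)$. By Lemma 2.4(a) and the preceding paragraph, this deformation consists of $\varepsilon$-lifts. Lemma 2.1(b) completes the proof. □

The *vertex* of a homogeneous quadratic map $q$ is the subspace $\{x:Dq(x)=0\}$. If it is trivial, Proposition 2.5 only reduces the ball family at the origin to itself. We treat this case by magnifying each perturbation until its affine part becomes visible.

**Proposition 2.6.** *Let $k\ge1$, and assume that every family with $\dim\ker DP_\tau(x)\le k-1$ on $Z$ is tame. Then a ball family $\{q_\tau\}$ in $\mathbb R^k$ over an open set $T$ is generically tame if all its vertices are trivial.*

*Proof.* The linear maps $\Lambda_\tau:x\mapsto Dq_\tau(x)$ are injective. Using the Frobenius inner product on matrices, define the compact sets

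$$Y_\tau:=\{(a,L)\in\mathbb R^r\times\mathbb R^{r\times k}:|a|^2+|L|^4=1,\ \Lambda_\tau^*L=0\}.$$

For $0<\alpha<1$ and $(a,L)\in Y_\tau$, consider the auxiliary family

$$P(x)=q_\tau(x)+\alpha Lx+\alpha^2a,\qquad w=1-|x|. \tag{2.5}$$

If $DP(x)=\Lambda_\tau x+\alpha L=0$, then $L=0$ and $x=0$, so $P(x)=\alpha^2a\ne0$. Thus (2.5) is tame by hypothesis. By (F1) and (F2), the sets $Y_\tau$ can be trivialized compatibly with its partition over bands $\{\tau\in T',\ \alpha<\alpha_0(\tau)\}$, where the open cells $T'$ have dense union.

Fix a compact $K\subset T'$, a number $\varepsilon>0$, and a positive $\alpha<\min\{\varepsilon/4,\min_K\alpha_0\}$. Let $\delta_1$ be given by Lemma 2.2 for (2.5) and $\varepsilon/2$. Let $F=F(b)$ be a $\delta$-lift of $\tau=\varphi(b,0)$, with $\delta$ small in terms of $K,\alpha,\delta_1$.

By the contraction principle, $\Lambda_\tau^*DF(x)=0$ has a unique solution $x_b\in\mathbb B$. It is continuous in $b$, and $|x_b|=O(\delta)$. First deform $F$ through the maps

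$$x\mapsto(1-t/2)^{-2}F\big((1-t/2)x+tx_b\big),\qquad t\in I.$$

They are $O(\delta)$-close to $q_\tau$ and have no zero in $\{|x|\le1-\delta\}$. The last one, $F_1$, satisfies $a_b:=F_1(0)\ne0$ and $\Lambda_\tau^*L_b=0$, where $L_b:=DF_1(0)$. Put

$$\lambda_b:=\alpha^{-1}\big(|a_b|^2+|L_b|^4\big)^{1/4}.$$

This is continuous in $b$, and $0<\lambda_b\le1$ for small $\delta$.

Next deform $F_1$ through $\lambda^{-2}F_1(\lambda x)$, with $\lambda$ decreasing from $1$ to $\lambda_b$. By Taylor's formula,

$$\lambda^{-2}F_1(\lambda x)=q_\tau(x)+\lambda^{-1}L_bx+\lambda^{-2}a_b+O(\delta)$$

in the $C^2$ norm, uniformly in $\lambda$. The affine part has norm at most $2\alpha$. Hence both deformations consist of $\varepsilon$-lifts.

The final map is a $\delta_1$-lift in (2.5), with parameter

$$\big(a_b/(\alpha\lambda_b)^2,\ L_b/(\alpha\lambda_b)\big)\in Y_\tau.$$

Move this parameter along $\varphi$ by the trivialization. Lemma 2.2 gives an $\varepsilon/2$-lift in (2.5), which is an $\varepsilon$-lift of $\varphi$ in the ball family. Now apply Lemma 2.1(b). □

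**Theorem 2.7.** *Every family is tame.*

*Proof.* Consider the statements

- $(\mathrm A_d)$: all ball and shell families in $\mathbb R^d$ are tame;
- $(\mathrm B_e)$: all families with $\dim\ker DP_\tau(x)\le e$ on $Z$ are tame.

In each case it is enough to prove generic tameness over open parameter sets. Indeed, $T$ splits into cells that are semialgebraically homeomorphic to open sets, and the parameters left over are handled by induction on $\dim T$. Constant lifts prove $(\mathrm A_0)$.

Assume $(\mathrm A_0),\dots,(\mathrm A_e)$. To prove $(\mathrm B_e)$, we use Lemma 2.3 and induct on the number of nonempty regular pieces, for all open parameter sets at once. If there are none, $|P_\tau|$ has a positive lower bound on $\{w\ge\varepsilon\}$ over each compact $K$. For small $\delta$, the map

$$F(b,0)-P_{\varphi(b,0)}+P_{\varphi(b,s)}$$

is then the required lift. Otherwise, form the outer family of $Z_1$. Its zero set is the union of the sets $(Z_i\times(0,1)^2)\cap\{w'>0\}$ for $i\ge2$. These are regular pieces of type at most $e$, ordered as in Lemma 2.3. So the outer family is generically tame, and Proposition 2.5 applies.

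Now assume $(\mathrm A_0),\dots,(\mathrm A_{k-1})$, and hence $(\mathrm B_{k-1})$. Take a ball or shell family in $\mathbb R^k$. After passing to open cells, its vertices have constant dimension $j$ and are graphs over a fixed coordinate subspace, depending smoothly on $\tau$.

If $j=0$, use $(\mathrm B_{k-1})$ for a shell family and Proposition 2.6 for a ball family. If $j>0$, the parts of the vertices in $\{w>0\}$ form a closed regular piece of type $k-j<k$. Its outer family satisfies the hypothesis of $(\mathrm B_{k-1})$, so Proposition 2.5 applies. This proves $(\mathrm A_k)$.

Thus $(\mathrm B_e)$ holds for all $e$, and $e=k$ covers every family in $\mathbb R^k$. □

Call $\tau\in T$ *removable* if there is a continuous path $F_t\in C^2(\mathbb B,\mathbb R^r)$, defined for small $t>0$, that for every $\varepsilon>0$ lies in $E_\varepsilon(\tau)$ for all sufficiently small $t$.

**Corollary 2.8.** *In every family, the removable parameters form a semialgebraic set.*

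*Proof.* Refine the partition from Theorem 2.7 into cells. It suffices to show that removability passes from $\tau_0$ to $\tau_1$ whenever a path $\varphi$ joins them within a cell.

Over $K=\varphi(I)$, choose decreasing $\delta_i$ valid for $1/i$, and $\delta_i'$ valid for $\delta_i$. Given a path $F_t$ for $\tau_0$, choose $t_i\downarrow0$ with $F_t\in E_{\delta_i'}(\tau_0)$ for $t\le t_i$. Extend each $F_{t_i}$ to a $\delta_i$-lift of $\varphi$. By Lemma 2.1(a), these lifts and the given path extend to a $1/i$-lift on $[t_{i+1},t_i]\times I$. The values at $s=1$ form the required path for $\tau_1$. □

## 3 The Strongest Second-Order Necessary Condition for Optimality

We return to problem (1.1). After an affine change of coordinates in $\mathbb R^m$, we have $C=C_0\times\{0\}$ with $0\in\operatorname{int}C_0$. Write $G=(g,H)$ accordingly. Let $\gamma$ be the gauge of $C_0$, so that the constraints read $\gamma(g(x))\le1$ and $H(x)=0$. The function $\gamma$ is finite, sublinear and semialgebraic. Set

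$$N:=\ker DH(0),\qquad W:=(\operatorname{range}DH(0))^\perp,\qquad q(h):=\pi D^2H(0)(h,h)\quad(h\in N),$$

where $\pi$ is the orthogonal projection onto $W$.

Near $0$, the solutions of $H(x)-\pi H(x)=0$ form a graph $x=X(u)$, with $u\in N$ and $X(u)-u\in N^\perp$. Put

$$\tilde f=f\circ X,\qquad\tilde g=g\circ X,\qquad\tilde H=H\circ X.$$

The map $\tilde H$ takes values in $W$, and its second-order Taylor polynomial is $\frac12q$. The second-order Taylor polynomials $f_2,g_2$ of $\tilde f,\tilde g$ depend only on the jet, and they do so semialgebraically. For $h\in N$, define

$$\psi_t(h):=\max\Big\{\frac{f_2(th)}{t^2},\ \frac{\gamma(g_2(th))-1}{t^2},\ -|h|^2\Big\},\qquad\psi(h):=\liminf_{t\downarrow0,\ h'\to h}\psi_t(h').$$

Up to a factor, $\psi$ is a truncated second subderivative in the sense of [17]. It is lower semicontinuous and positively homogeneous of degree two, with $\psi(0)=0$.

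Since $\gamma$ is a supremum of linear functions of bounded norm, there is $\beta$ such that $\psi_t+\beta|\cdot|^2$ is convex for every $t$. For convex combinations this gives

$$\psi_t\Big(\sum\lambda_ih_i\Big)\le\sum\lambda_i\psi_t(h_i)+\beta\max_{i,j}|h_i-h_j|^2. \tag{3.1}$$

If $\psi(h)<\alpha$, curve selection gives a continuous curve $h(t)\to h$ with $\psi_t(h(t))<\alpha$ for all small $t>0$. It follows that $\psi+\beta|\cdot|^2$ is convex too. Thus $\mathcal D:=\{\psi<\infty\}$ is a convex cone, and

$$\Omega:=\{h\in\operatorname{ri}\mathcal D:\psi(h)<0\}$$

is open in $L:=\operatorname{span}\mathcal D$.

Let $\mathbb B$ now be the unit ball of $L$. We consider the following condition on the jet.

**(R)** There is a continuous path $F_t\in C^2(\mathbb B,W)$ with $\|F_t-q\|\to0$ as $t\downarrow0$, such that each compact subset of $\Omega\cap\operatorname{int}\mathbb B$ contains no zero of $F_t$ for all sufficiently small $t$.

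**Proposition 3.1.** *If $0$ is a local minimizer of* (1.1)*, then its jet satisfies* (R)*.*

*Proof.* Every point of $\Omega$ is interior to a simplex $\Delta\subset\Omega$ such that, for some $\alpha>0$, we have $\beta(\operatorname{diam}\Delta)^2<\alpha$ and $\psi<-2\alpha$ at the vertices $h_i$. Choose curves $h_i(t)\to h_i$ with $\psi_t(h_i(t))<-2\alpha$. Let $\omega_t^\Delta:L\to N$ be the affine map with $\omega_t^\Delta(h_i)=h_i(t)-h_i$. It tends to zero, and by (3.1),

$$\psi_t\big(h+\omega_t^\Delta(h)\big)<-\alpha\quad\text{for }h\in\Delta\text{ and small }t.$$

Take a smooth locally finite partition of unity $\{p_\nu\}$ on $\Omega$, with supports in the interiors of such simplices $\Delta_\nu$. Choose continuous cutoffs $c_\nu(t)$, equal to $1$ for small $t$, such that $\|c_\nu(t)p_\nu\omega_t^{\Delta_\nu}\|\le2^{-\nu}$ for all $t$. Then

$$\omega_t:=\sum_\nu c_\nu(t)\,p_\nu\,\omega_t^{\Delta_\nu}$$

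is a continuous path in $C^2(\mathbb B,N)$ that tends to zero.

A compact set $\Gamma\subset\Omega\cap\mathbb B$ meets only finitely many supports. By (3.1) again, $\psi_t(h+\omega_t(h))$ is bounded above on $\Gamma$ by a negative constant for small $t$. Therefore $\tilde f<0$ and $\gamma(\tilde g)<1$ at the points $t(h+\omega_t(h))$, $h\in\Gamma$. Local optimality forces $\tilde H\ne0$ there. Hence

$$F_t(h):=2t^{-2}\tilde H\big(t(h+\omega_t(h))\big)$$

has no zero in $\Gamma$ for small $t$. Since $\tilde H$ is $C^2$, this path is continuous and converges to $q$ in $C^2(\mathbb B,W)$. □

**Proposition 3.2.** *Every jet satisfying* (R) *is the jet of a $C^2$ problem* (1.1) *with a strict local minimizer at $0$.*

*Proof.* Start with the polynomials $f,g,H$ of degree at most two that have the given jet. If $N=\{0\}$, then $0$ is an isolated feasible point. Otherwise, let $S$ be the unit sphere of $N$ and put

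$$\Gamma_s:=\{h\in S:\psi(h)\le-1/s\},\qquad s\ge1.$$

Fix $e\in\operatorname{ri}\mathcal D$ with $|e|\le\frac12$. Let $\Pi$ be the orthogonal projection onto $L$, and set

$$k_s(h):=\tfrac12(1-c_0/s)\,\Pi h+(c_0/s)\,e.$$

Inequality (3.1) also holds for $\psi$. It shows that $k_s(\Gamma_s)\subset\Omega\cap\operatorname{int}\mathbb B$ for all $s$, if $c_0>0$ is small. The union of these sets over a compact interval of $s$ is compact. By (R), we can therefore choose a continuous $t(s)\to0$ such that$$Q_s(h):=q(h)-q(\Pi h)+4F_{t(s)}(k_s(h))$$

has no zero in $\Gamma_s$. Moreover, $Q_s\to q$ in $C^2(S,W)$. A sufficiently fine partition of unity in $s$ makes $s\mapsto Q_s$ smooth and preserves both properties.

By compactness and the definition of $\psi$, for each $s_0$ there is $t_0(s_0)>0$ such that

$$s\le s_0,\quad t\le t_0(s_0),\quad h\in S,\quad Q_s(h)=0\quad\Longrightarrow\quad\psi_t(h)>-1/s. \tag{3.2}$$

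We may take $t_0$ nonincreasing. Let $M(s)$ be a nondecreasing upper bound for $s$, for $1/t_0(s)$, and for the $C^2$ norms of $Q$, $\partial_sQ$ and $\partial_s^2Q$ on $[1,s]$. There is a smooth function $s(t)\to\infty$ such that

$$M(s(t))\big(t+t|s'(t)|+t^2|s''(t)|\big)\to0\quad\text{as }t\downarrow0. \tag{3.3}$$

To construct it, take a smooth nondecreasing $\xi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Take numbers $a_i\ge iM(i+1)$ with $a_{i+1}\ge2a_i$, and put

$$s(t):=1+\sum_{i\ge1}\xi\big(a_i^{-1}\log(1/t)-1\big).$$

For $a_i\le\log(1/t)\le a_{i+1}$, the expression in (3.3) is $O(1/i)$.

For $u=th$ with $t>0$ and $h\in S$, define

$$\vartheta(u):=3t^2/s(t),\qquad V(u):=\tfrac12t^2Q_{s(t)}(h),$$

and let both vanish at $0$. By (3.3), the derivatives of order $j=0,1,2$ of $\vartheta$ and of $V-\frac12q$ are $o(t^{2-j})$. So both functions are $C^2$ and vanish at $0$ together with their first two derivatives. Writing $u$ for the orthogonal projection of $x$ onto $N$, set

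$$f^*:=f+\vartheta(u),\qquad g^*:=(1+\vartheta(u))\,g,\qquad H^*:=H+V(u)-\tilde H(u).$$

This problem has the given jet.

Suppose that $x\ne0$ is near $0$, is feasible for the new problem, and satisfies $f^*(x)\le0$. Since $H^*-H$ takes values in $W$, we have $x=X(u)$ with $u=th\ne0$, and $Q_{s(t)}(h)=0$. We also have

$$\max\{\tilde f(u),\ \gamma(\tilde g(u))-1\}\le-\frac{\vartheta(u)}{1+\vartheta(u)}.$$

Here $\tilde f-f_2$ and $\tilde g-g_2$ are $O(t^3)$, and $ts(t)\to0$. Hence $\psi_t(h)\le-1/s(t)$ when $t$ is small. But (3.3) gives $t\le t_0(s(t))$, which contradicts (3.2). □

**Theorem 3.3.** *Fix $n$ and a nonempty closed convex semialgebraic set $C\subset\mathbb R^m$. A jet occurs at a local minimizer of some $C^2$ problem* (1.1) *if and only if it satisfies* (R)*. The set $\mathcal A$ of these jets is semialgebraic.*

*Proof.* The first assertion follows from Propositions 3.1 and 3.2.

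The objects $N,W,q,\psi,L,\Omega$ depend semialgebraically on the jet $\tau$. Partition the jets so that, on each member, $L$ and $W$ have constant dimensions and continuous semialgebraic orthonormal bases. In these bases put

$$P_\tau:=q|_L,\qquad w(\tau,h):=\operatorname{dist}\big(h,\ \mathbb B\setminus(\Omega\cap\operatorname{int}\mathbb B)\big).$$

The sets in the last formula are compact and contain $0$. After refining the partition by (F1), they vary continuously in the Hausdorff metric, so $w$ is continuous. Each member of the partition now carries a family in the sense of Section 2, and its removable parameters are exactly the jets satisfying (R). Apply Corollary 2.8. □

**Remark.** If $DH(0)$ is surjective, as it is under Robinson's CQ, then $W=\{0\}$ and (R) says simply that $\Omega=\emptyset$. Section 2 is needed only when the equations are degenerate.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, the jets split into three semialgebraic sets, according as $0$ is a local minimizer for all, for some but not all, or for none of the $C^2$ problems with that jet.*

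*Proof.* The third set is the complement of $\mathcal A$. For the first, let $f,G$ be the Taylor polynomials of the jet, and consider Penot's condition [15]

$$\liminf_{x\to0}\ |x|^{-2}\max\{f(x),\operatorname{dist}(G(x),C)\}>0.$$

It is semialgebraic in the jet, is unaffected by remainders, and implies local optimality.

If it fails, the maximum is $o(|x_i|^2)$ along a sequence with $0<|x_{i+1}|<|x_i|/4$. Add smooth bumps of height $o(|x_i|^2)$ on the disjoint balls of radius $|x_i|/2$ about the points $x_i$, so that each $x_i$ becomes feasible with negative objective value. The resulting problem is $C^2$ and has the same jet, and $0$ is not a local minimizer. □

The following example shows that admissibility differs both from optimality for the Taylor polynomials and from the conditions of Avakov and Arutyunov.

**Example.** For $x=(y,z)\in\mathbb R^3\times\mathbb R^3$, consider the jet of

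$$\min\ a|y|^2+b|z|^2\quad\text{subject to}\quad y\times z=0.$$

This quadratic problem has a local minimizer at $0$ exactly when $\min\{a,b\}\ge0$. We claim that its jet is admissible exactly when $\max\{a,b\}\ge0$.

If $b\ge0$, replace the constraint by $y\times z+|x|^2y=0$. Taking the inner product with $y$ shows that feasible points have $y=0$, so $0$ is a minimizer. The case $a\ge0$ is symmetric.

If $a,b<0$, then $\Omega=\mathbb R^6\setminus\{0\}$ and $q(y,z)=2y\times z$. For $0\le\theta\le\pi$, let $\nu_\theta=(\cos\theta,\sin\theta,0)$. For $\xi\perp\nu_\theta$ with $|\xi|\le\frac14$, put

$$h(\theta,\xi):=\big(\tfrac12\cos\theta\,\nu_\theta-\sin\theta\,\xi,\ \ \tfrac12\sin\theta\,\nu_\theta+\cos\theta\,\xi\big).$$

Then $q(h(\theta,\xi))=\nu_\theta\times\xi$. If $\|F-q\|$ is small, the contraction principle gives a unique $\xi_\theta$, continuous in $\theta$, such that $F(h(\theta,\xi_\theta))=c(\theta)\nu_\theta$ for a scalar $c(\theta)$. Since $h(\pi,\xi)=h(0,-\xi)$ and $\nu_\pi=-\nu_0$, uniqueness gives $c(\pi)=-c(0)$. Thus $F$ has a zero in a fixed compact subset of $\Omega\cap\operatorname{int}\mathbb B$, and (R) fails.

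On the other hand, $Dq$ has rank two at every nonzero zero of $q$, so there is no 2-regular direction of the kind used in [5]. Also, for every unit vector $\lambda$, both forms $\pm\langle\lambda,y\times z\rangle$ have index two, which is below the corank three of the constraints. Hence the index condition of [2] holds for all $a,b$.

We end with the consequence for constraint qualifications. Let $\mathcal O$ be a semialgebraic set of jets, regarded as an optimality condition. The Karush–Kuhn–Tucker condition is one example. For polyhedral $C$, another is the conclusion of [13, Theorem 2.5] in all critical directions: the set $\Lambda$ of Lagrange multipliers is nonempty, and

$$\sup_{\lambda\in\Lambda}\big\{D^2f(0)(h,h)+\langle\lambda,D^2G(0)(h,h)\rangle\big\}\ge0\quad\text{for every critical }h.$$

A *pointwise CQ for $\mathcal O$* is a condition on $(G(0),DG(0),D^2G(0))$ under which every $C^2$ problem with a local minimizer at $0$ has its jet in $\mathcal O$. Unlike the second-order Abadie CQ or a local error bound, it makes no reference to the feasible set near $0$.

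**Proposition 3.5.** *Under the assumptions of Theorem 3.3, every semialgebraic optimality condition $\mathcal O$ has a weakest pointwise CQ, and this CQ is semialgebraic.*

*Proof.* The data $(G(0),DG(0),D^2G(0))$ fail to guarantee $\mathcal O$ exactly when they lie in the projection of $\mathcal A\setminus\mathcal O$. The complement of this projection is therefore the weakest pointwise CQ. It is semialgebraic by Theorem 3.3 and the Tarski–Seidenberg theorem. □
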